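# Viterbi training with cloned states: the exact price of hard assignment, and consistency without separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Classifiers driven by a hidden Markov model are often fitted by maximizing over the hidden path instead of summing over it. This practice is biased when the emission distributions overlap. We show that the bias can be removed, without abandoning hard assignment, by splitting each state into clones that share one emission distribution, and we determine the price. For every irreducible Markov chain with entropy rate $h$, the best chain on $M$ clones has a best-path log-likelihood that falls short of the marginal log-likelihood by $(1+o(1))\,h/\log_2M$ per observation, in the worst case over data and emissions. We then prove that joint maximization over paths and parameters is consistent as $M$ grows, and that the resulting multilabel classifier attains the Bayes error. The hidden process need only be ergodic. No separation, slow switching or smoothness is required. Finally, we show that two Gaussian states at distance of order $\gamma$ cannot be estimated consistently with fewer than $e^{c/\gamma}$ clones.**

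***Index Terms*—Hidden Markov models, Viterbi training, state cloning, entropy rate, multilabel classification.**

## I. Introduction

Video frames, speech and sensor streams are commonly modeled by a hidden state that selects the distribution of each observation. The likelihood of such a model is a sum over hidden paths. A widely used shortcut keeps only the largest term, so that fitting alternates between decoding one path and estimating each state from its own frames. This is Viterbi training [2]. Che, Zhu and Shen [1] use it for multilabel classification with time-series predictors, where it reduces learning to separate problems for each state and label.

The shortcut has a statistical cost. Hard assignment is generally inconsistent for mixtures [3] and for hidden Markov models [4], [5]. Its known justifications concern regimes in which uncertainty about the path is negligible. Merhav and Ephraim [6] bound the gap between the two log-likelihoods by $\log S$ per observation for $S$ states, which is small relative to a high-dimensional observation. The consistency theorem of [1] assumes a separation condition and switching probabilities that tend to zero. Sharp recovery results for two slowly switching Gaussian states appear in [7]. Outside these regimes, the remedy has been to change the update, as in adjusted Viterbi training [4]. Two questions remain. First, how closely can a maximum over paths replace the sum? Second, can hard assignment itself be consistent when the path cannot be recovered?

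This article answers both questions by allowing $M$ working states, each tied to one of the $S$ emission distributions. Theorem 1 shows that the optimal worst-case gap is asymptotically $h/\log_2M$, for every irreducible chain. Theorem 2 shows that training finds the necessary correction by itself: as $M\to\infty$, the global optimizer is consistent and recovers the Bayes classifier. Theorem 3 shows that no fixed $M$ has this property. To our knowledge, none of these results was known.

Several ideas come from earlier work. Cloned states have been used to represent long-range dependence [8], whereas here they help even with independent data. The links between hard assignment, likelihood and lossy compression are classical [9], [10], as are random trellis codes [11]. That good codes imitate posterior sampling was observed in [12], [13]. Replacing a sum by a maximum over a randomly thinned set is the idea of [14]. One-shot channel simulation [15] has a logarithmic overhead per block, which suggests a gap of order $\log\log M/\log M$. Our construction removes the extra factor using the two-slope covering of Lipschitz functions in [16]. The barrier arguments in our lower bounds are inspired by those for branching particle systems [17].

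Section II defines the estimator. Section III states the main theorems, Section IV gives examples, and Section V discusses limitations. All proofs are in the Appendix.

## II. Methodology

We observe $O_t=(X_t,Y_t)\in\mathbb R^p\times\{\pm1\}^K$ for $t=1,\dots,T$. Given hidden states $Z_t\in[S]=\{1,\dots,S\}$, the observations are independent. In state $s$ their density is
$$\psi_s(x,y)=\phi_s(x)\,g_s(y\mid x),$$
where $\phi_s$ is the $N(\mu_s,\Omega_s^{-1})$ density. Stars denote true values. Logarithms are natural unless a base is shown.

Classifiers $f_{s,k}:\mathbb R^p\to\{\pm1\}$ are assessed by the weighted error of [1],
$$\operatorname{Err}(f)=\sum_{k=1}^K\mathbb E\Big[|\delta_k(Y_1)|\,\mathbb I\{\delta_k(Y_1)f_{Z_1,k}(X_1)<0\}\Big].$$
The given real functions $\delta_k$ encode the costs of false positives and false negatives. The error is minimized by the Bayes rule $f^\star_{s,k}(x)=\operatorname{Sign}\sum_y\delta_k(y)g^\star_s(y\mid x)$, with $\operatorname{Sign}0=1$.

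### A. Hard assignment with cloned states

A *cloned chain* $Q$ consists of an initial distribution and a transition matrix on $[M]$, together with a map $c:[M]\to[S]$. Write $q(v)$ for the probability of a path $v\in[M]^T$. Working state $i$ emits from $\psi_{c(i)}$.

Fix a partition of $\mathbb R^p$ into $J$ cells, such as the leaves of a tree. Let each $g_s(\cdot\mid x)$ be constant on cells, and let $(\mu_s,\Omega_s)$ range over a compact set $\Theta$ of means and positive definite matrices. With $\theta$ collecting $Q$ and the emission parameters, define the score
$$\mathcal L(\theta,v)=\log q(v)+\sum_{t=1}^T\log\psi_{c(v_t)}(O_t).$$
The estimator is
$$(\hat\theta,\hat v)\in\operatorname*{argmax}_{\theta,v}\Big\{\mathcal L(\theta,v)-\lambda\sum_s\sum_{i<j}|\Omega_{s,ij}|\Big\}. \tag{1}$$
The decoded states are $\hat z_t=\hat c(\hat v_t)$, and the classifier is $\hat f_{s,k}(x)=\operatorname{Sign}\sum_y\delta_k(y)\hat g_s(y\mid x)$.

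For $M=S$ and $c$ the identity, $-\mathcal L$ is the complete-data negative log-likelihood from which [1] starts.

### B. Computation

Cloning preserves the usual block structure.

**Algorithm 1**

*Step 1:* Initialize $\theta$.

*Step 2:* Maximize over $v$ by the Viterbi algorithm on $M$ states.

*Step 3:* Update the transitions by their empirical frequencies. Pool the frames of all clones of $s$ to update $(\mu_s,\Omega_s)$ and the cellwise label frequencies $g_s$.

*Step 4:* Repeat Steps 2 and 3 until the objective stops improving.

Given the path, $\hat f_{s,k}$ minimizes the weighted training error for label $k$ on $\{t:\hat z_t=s\}$ among cellwise constant classifiers. As in [1], our theory concerns the global optimizer.

## III. Statistical learning theory

### A. The price of replacing the sum by a maximum

Let $P=(p_{ss'})$ be an irreducible transition matrix with stationary distribution $\pi$ and entropy rate
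$$h=-\sum_{s,s'}\pi_sp_{ss'}\log p_{ss'}.$$
Write $P(z)$ for the stationary probability of a path. For positive weights $w=(w_t(s))$, put
$$F_T(w)=\log\sum_zP(z)\prod_{t=1}^Tw_t(z_t),\qquad V^Q_T(w)=\log\max_v\,q(v)\prod_{t=1}^Tw_t(c(v_t)).$$
These are the outputs of the forward and Viterbi algorithms. The smallest gap that $M$ working states can guarantee is
$$\Delta_M(P)=\inf_Q\ \limsup_{T\to\infty}\ \frac1T\sup_w\{F_T(w)-V^Q_T(w)\}.$$

**Theorem 1 (Exact price of hard assignment).** *For every irreducible $P$,*
$$\lim_{M\to\infty}\Delta_M(P)\,\log_2M=h.$$

Thus, when $h>0$, a gap of $\delta$ bits per observation requires $\exp\{(1+o(1))h/\delta\}$ states as $\delta\to0$, and that many suffice. For independent uniform states this number is $S^{(1+o(1))/\delta}$.

One cloned chain serves all weights at once. Taking $w_t(s)$ to be $\phi_s(X_t)$ times the exponential of minus the classification loss, the upper bound applies to the loss-based criterion of [1], uniformly over data, parameters and classifiers.

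The lower bound already holds for a single Gaussian model with a common covariance and affinely independent means. In such a model $(\phi_s(x))_s$ is proportional to any prescribed positive vector for some $x$, and rescaling $w_t$ does not change $F_T-V_T^Q$.

The opposite inequality is automatic for data from the model. If $w$ consists of the true emission densities, then $\mathbb E\exp(V_T^Q-F_T)\le1$.

### B. Consistency

Throughout, $S$, $p$ and $K$ are fixed, and $S$ is known.

**Assumption 1 (Model).** The process $(Z_t)$ is stationary and ergodic, and every state has positive probability. The pairs $(\mu^\star_s,\Omega^\star_s)$ are distinct points of $\Theta$. The functions $g_s^\star$ are measurable.

**Assumption 2 (Tuning).** The partitions are nonrandom, and for every $x$ the diameter of the cell containing $x$ tends to zero. Moreover,
$$M\to\infty,\qquad (M^2+J)\log T=o(T),\qquad\lambda=o(T).$$

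**Assumption 3 (Temporal dependence).** The matrix $\Gamma=(\mathbb P(Z_1=s,Z_2=s'))_{s,s'}$ is invertible.

Assumption 3 is used only for the labels. Some such condition is needed: with independent states, the data identify only $\sum_s\mathbb P(Z_1=s)\phi_s^\star g_s^\star$, which does not determine the individual $g_s^\star$.

**Theorem 2 (Consistency without separation).** *Under Assumptions 1 and 2, the following limits hold in probability for the estimator (1), after relabeling the $S$ states.*

*(i) $(\hat\mu_s,\hat\Omega_s)\to(\mu_s^\star,\Omega_s^\star)$ for all $s$. The frequency in $\hat z$ of each finite word tends to its probability under $Z$.*

*(ii) If Assumption 3 also holds, then $\|\hat\psi_s-\psi_s^\star\|_1\to0$ for all $s$, and $\operatorname{Err}(\hat f)\to\operatorname{Err}(f^\star)$.*

*(iii) If Assumption 3 also holds, then for every $r$ and every bounded measurable $\tau$,*
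$$\frac1T\sum_{t=1}^{T-r+1}\tau(\hat z_{t:t+r-1},O_{t:t+r-1})\to\mathbb E\,\tau(Z_{1:r},O_{1:r}).$$

Part (iii) explains why the bias disappears. The decoded path may be wrong on a positive fraction of frames, but its joint statistics with the data are those of the true path. Estimation needs nothing more.

## IV. Examples

The examples in this section are analytic.

### A. Fast switching

The simulations in [1] use the transition matrix with rows $(.4,.5,.1)$, $(.2,.3,.5)$ and $(.4,.3,.3)$. Its switching probabilities are large, so the theory of [1] does not apply. Its determinant is $0.04$, so Theorem 2 applies to any three distinct Gaussian emissions, however much they overlap.

Part (i) also covers independent samples from a Gaussian mixture. Fitting temporal dependence among clones, although the data have none, removes the classical bias described in [3].

### B. Nearby states

Let $Z_t\in\{\pm1\}$ be a stationary chain that changes sign with probability $1/4$. Let $X_t\sim N(\gamma Z_t,1)$ given $Z$, and let the labels be constant. Suppose $\Theta$ contains a neighborhood of $(0,1)$. Assumptions 1 and 3 hold for small $\gamma>0$.

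**Theorem 3 (Many clones are necessary).** *There are $c_0,\gamma_0>0$ with the following property. If $0<\gamma<\gamma_0$ and $M\le e^{c_0/\gamma}$ are fixed, then with probability tending to one the Gaussian parameters fitted by (1) lie outside a fixed neighborhood of the truth, under either labeling.*

## V. Discussion

Hard assignment does not need a recoverable hidden path. With enough clones it matches the marginal likelihood and becomes consistent. The worst-case price is exponential in the inverse accuracy, and the entropy rate is the exact constant in the exponent. Because of this price, the results describe what the criterion can achieve, and they do not recommend it over EM.

We do not show that Algorithm 1 finds the global optimizer. Theorem 1 concerns the worst case, and the gap on typical data from a fixed model may be smaller. Theorem 2 scores the labels by their likelihood when choosing the path. It makes no claim about scoring them by a zero–one loss.

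## Appendix

We use three standard results.

- A nonnegative supermartingale started at one ever reaches $a$ with probability at most $1/a$.
- Distinct Gaussian densities are linearly independent [18].
- A function of $T$ independent variables that changes by at most $b$ when one variable changes deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/(Tb^2)}$ [19].

A cloned chain can be padded with unreachable states, so $\Delta_M$ is nonincreasing. By continuity, inequalities between $F_T$ and $V_T^Q$ extend to nonnegative weights for which $F_T$ is finite.

If $h=0$, then $P$ is a deterministic cycle. The choice $Q=P$ gives $F_T-V_T^Q\le\log S$, and $w\equiv1$ gives $F_T-V_T^Q\ge0$ for every $Q$. Hence $\Delta_M=0$ for $M\ge S$. In Parts A and B we assume $h>0$.

### A. Proof of Theorem 1: upper bound

We thin the paths at random and increase the weights of the survivors. The thinning must keep pace with the posterior self-information of the path, and one control bit per block will suffice for this.

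*Step 1: Notation.* Fix $\eta>0$ and an integer $k\ge1$, and let $\ell\to\infty$. A *window* has $\ell$ frames, a *block* has $k$ windows, and a *segment* has $B=\ell^2$ blocks. A segment therefore has $N=kB$ windows and $n=N\ell$ frames. Put
$$d=(h+2\eta)\ell,\quad D=kd,\quad R=\Big\lceil\frac{\log S+\eta}{h+2\eta}\Big\rceil,\quad m=\lceil2N^2e^D\rceil.$$

Call a word in $[S]^\ell$ *typical* if the product of its internal transition probabilities is at least $e^{-(h+\eta/2)\ell}$. For large $\ell$ there are at most $e^{(h+\eta)\ell}$ typical words. By the ergodic theorem, a window is atypical under $P$ with probability at most $\epsilon_\ell\to0$, whatever state precedes it.

*Step 2: Tracking self-information.* Let $\nu$ be the law of any inhomogeneous Markov chain on $[S]^n$. For a path $z$ with $\nu(z)>0$, put
$$H_j=-\log\nu(\text{word of }z\text{ in window }j\mid\text{preceding state}),\qquad r_j=\lfloor H_j/d\rfloor,$$
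with no conditioning when $j=1$. Call $z$ *good* if $r_j=0$ in every typical window and $r_j\le R$ in every window. Counting words gives, for large $\ell$,
$$\nu(\text{not good})\le N\big(e^{(h+\eta)\ell-d}+S^\ell e^{-Rd}\big)\le2Ne^{-\eta\ell}\le\tfrac12.$$

For each good $z$ we choose a bit $\beta$ in each block and set $b_j=d(\beta+r_j)$ in its windows. We claim that the bits can be chosen so that
$$0\le\sum_{i\le j}(H_i-b_i)\le D\qquad(0\le j\le N). \tag{2}$$
Suppose (2) holds at the start of a block. Since $H_j-dr_j\in[0,d)$, the sum is nondecreasing through the block if $\beta=0$ and decreasing if $\beta=1$. The two possible final values differ by exactly $D$. Choose $\beta=0$ if its final value is at most $D$, and $\beta=1$ otherwise. This proves the claim.

*Step 3: A random graph.* The following graph does not depend on $\nu$. Layer $j\in\{1,\dots,N\}$ has nodes $(i,s,\beta)\in[m]\times[S]\times\{0,1\}$. Layer zero has $m$ nodes $(i,\varnothing,0)$.

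From each node $(i,s,\beta)$ of layer $j-1$ there is one edge for each triple $(a,r,\beta')$ such that:

- $a\in[S]^\ell$;
- $r=0$ if $a$ is typical, and $r\in\{0,\dots,R\}$ otherwise;
- $\beta'=\beta$, unless window $j$ begins a block, in which case $\beta'$ is free.

The edge leads to $(i',a_\ell,\beta')$, where $i'$ is uniform on $[m]$. With $b=d(\beta'+r)$, it is retained with probability $e^{-b}$ and has weight $e^bP(a\mid s)$. Here $P(a\mid\varnothing)$ is the stationary probability of $a$. All destinations and retention decisions are independent.

The weight of a path is the product of its edge weights. The expected total weight of the retained complete paths is
$$m2^B\,\mathbb E_P(R+1)^{\#\text{atypical windows}}\le m2^B(1+R\epsilon_\ell)^N=m2^{B(1+o(1))}. \tag{3}$$

*Step 4: A second moment bound.* Fix $\nu$. A starting index $i$ and a good $z$, with the choices of Step 2, determine a complete path. Let $I_{i,z}$ indicate that all its edges are retained, and put
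$$W=\frac1m\sum_i\sum_{z\text{ good}}\nu(z)\,e^{\sum_jb_j(z)}I_{i,z}.$$
Then $\mathbb EW=\nu(\text{good})\ge1/2$.

Consider the paths of good $z$ and $z'$ from independent uniform starting indices $i$ and $i'$. Let $A$ be the set of windows in which they use the same edge. Given the starting indices and destinations, the expectation of
$$e^{\sum_jb_j(z)+\sum_jb_j(z')}I_{i,z}I_{i',z'}$$
is $\exp\sum_{j\in A}b_j(z)$.

Now fix a set $A$ with $\rho$ maximal runs of consecutive windows. Just before each run, either two different edges must receive the same destination index, or the two starting indices must coincide. Exposing the layers in order shows that the shared set equals $A$ with probability at most $m^{-\rho}$.

That probability is zero unless $z'$ agrees with $z$ on every run and on the state preceding it. By the Markov property, such $z'$ have total $\nu$-mass at most $\exp\{-\sum_{j\in A}H_j(z)\}$. By (2), the sum of $b_j-H_j$ over a run is at most $D$. There are at most $N^{2\rho}$ sets with $\rho$ runs, so
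$$\mathbb EW^2\le\sum_{\rho\ge0}(N^2e^D/m)^\rho\le2.$$
Hence $\mathbb P(W>0)\ge(\mathbb EW)^2/\mathbb EW^2\ge1/8$. On this event, by (2), some retained path spells a sequence $z$ with $\nu(z)>0$ and has weight
$$P(z)e^{\sum_jb_j}\ge e^{-D}P(z)/\nu(z). \tag{4}$$

*Step 5: All $\nu$ at once.* Round the initial and transition probabilities of $\nu$ down to multiples of $1/(2Sn)$, and renormalize. The resulting law satisfies
$$\nu'\le\big(1-\tfrac1{2n}\big)^{-n}\nu\le2\nu,$$
and there are at most $(2Sn+1)^{S^2n}$ such laws.

Take the disjoint union of $n^2$ independent copies of the graph. The probability that (4) fails in every copy for some rounded law is at most $(2Sn+1)^{S^2n}(7/8)^{n^2}\to0$. Combining this with (3) and Markov's inequality, and noting that $\log(n^2m)=O(\ell)=o(B)$, we obtain a realization with two properties:

- its total path weight $\Lambda$ satisfies $\log\Lambda\le B(\log2+o(1))$;
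- for every Markov law $\nu$, some retained path spells a $z$ with $\nu(z)>0$ and has weight at least $e^{-D}P(z)/(2\nu(z))$.

*Step 6: The cloned chain.* Discard the edges that lie on no retained complete path of positive weight. Replace each remaining edge by $\ell$ working states, visited in order and mapped by $c$ to the symbols of its word. Choose each successive edge with probability proportional to its weight times the total weight of its continuations. After the last layer, restart by the same rule. A complete path then has probability equal to its weight divided by $\Lambda$.

For weights $w$ on a segment, the posterior $\nu(z)=P(z)\prod_tw_t(z_t)\,e^{-F_n(w)}$ is Markov. Step 5 gives
$$V_n^Q(w)\ge F_n(w)-D-\log2-\log\Lambda\ge F_n(w)-B(\log2+o(1)).$$
Over consecutive segments $V^Q$ is additive. Since $p_{ss'}\le\pi_{s'}/\min_s\pi_s$, the quantity $F$ is subadditive up to a constant per segment. An incomplete last segment can be padded with unit weights, which preserves $F$ and does not increase $V^Q$. The limiting gap per frame is therefore at most $(\log2+o(1))/(k\ell)$.

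The number of working states is at most $\exp\{D+\ell\log S+O(\log\ell)\}$. Taking the largest $\ell$ for which this bound is at most $M$ gives
$$\limsup_{M\to\infty}\Delta_M\log_2M\le h+2\eta+\frac{\log S}{k}.$$
Let $\eta\to0$ and $k\to\infty$. ∎

### B. Proof of Theorem 1: lower bound

We reveal or erase each block according to a fair bit. We show that a high-scoring path must nearly determine these bits, and that this costs it $\log2$ per block.

*Step 1: Random weights.* Fix $\eta>0$ and $\alpha\in(0,1/2)$. Let $Q$ have $M$ states, and put
$$D=\log M,\qquad\ell=\lceil(1+3\eta)D/h\rceil,\qquad N_0=\lceil D\rceil.$$
Take $N$ blocks of length $\ell$, where $N$ is a multiple of $N_0$, and group them into *epochs* of $N_0$ blocks. Below, $o(1)$ refers to $M\to\infty$, uniformly in $Q$ and $N$.

Draw $Z$ from $P$ and independent fair bits $e_1,\dots,e_N$. In block $j$, let $w_t\equiv1$ if $e_j=0$, and let $w_t(s)=\mathbb I(s=Z_t)$ if $e_j=1$. Let $\mathcal G_j$ be generated by the first $j$ bits and the words they reveal. Let $I_j$ be minus the log-probability of the $j$th word of $Z$ given $\mathcal G_{j-1}$. It is at least the sum of $-\log p_{Z_tZ_{t+1}}$ over the transitions inside the block. By the ergodic theorem, uniformly in $j$,
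$$\mathbb P\{I_j<(1+2\eta)D\}=o(1). \tag{5}$$

For a working path $v$, let $C_j(v)$ be minus the log-probability of its $j$th block given the preceding working state. Put
$$R_j(v)=\sum_{i\le j}\{e_iI_i-C_i(v)\},$$
where the $i$th summand is replaced by $-\infty$ if $c(v)$ contradicts a word revealed in block $i$. Then $F_{N\ell}-V_{N\ell}^Q=-R_N(v^\ast)$ for a maximizing path $v^\ast$.

Let $G=-\mathbb ER_N(v^\ast)$. The worst-case gap is at least $G$, so we may assume $G<\infty$.

*Step 2: Rises are limited.* For each fixed choice of the $j$th block of $v$, the exponential of the $j$th summand has conditional mean at most $e^{-C_j(v)}$ given $\mathcal G_{j-1}$ and $e_j$. These bounds sum to one over the choices of that block.

Consequently, from any fixed working state at the end of block $i$, the sum over continuations of $e^{R_j-R_i}$ is a nonnegative supermartingale in $j$, started at one. Here $R_j-R_i$ denotes the sum over blocks $i+1,\dots,j$.

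Let $U\ge0$ be the largest such rise within a given epoch, over all $i\le j$, all starting states and all continuations. The maximal inequality and a union bound give $\mathbb P(U\ge x)\le N_0Me^{-x}$. Thus, for large $M$,
$$\mathbb EU\le2D,\qquad\mathbb P\{U\ge(1+\eta)D\}=o(1). \tag{6}$$

*Step 3: Reading the bits from the path.* Let $\underline R_{j-1}$ be the minimum of $R_i(v)$ from the start of the epoch containing block $j$ through $i=j-1$. Define the guess
$$\hat e_j(v)=\mathbb I\{R_{j-1}(v)-C_j(v)<\underline R_{j-1}-\eta D\}.$$
Let $\mathcal E(v)$ be the number of wrong guesses. We bound $\mathcal E(v^\ast)$ by treating the two kinds of error separately.

If $e_j=0$ and $\hat e_j=1$, the running minimum falls by more than $\eta D$. Its total fall in an epoch is at most $R_{\rm start}-R_{\rm end}+U$. Summing over epochs and using (6), the expected number of these errors is at most $(G+2DN/N_0)/(\eta D)$.

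If $e_j=1$ and $\hat e_j=0$, then $R_j-\underline R_{j-1}\ge I_j-\eta D$. So either $I_j<(1+2\eta)D$ or $U\ge(1+\eta)D$. By (5) and (6), this has probability $o(1)$. Altogether,
$$\mathbb E\,\mathcal E(v^\ast)\le\frac{G}{\eta D}+o(1)N. \tag{7}$$

*Step 4: The cost of correct guesses.* The guess $\hat e_j(v)$ depends only on $\mathcal G_{j-1}$ and the first $j$ blocks of $v$. A factor equal to $2(1-\alpha)$ for a correct guess and $2\alpha$ for a wrong one therefore has conditional mean one over $e_j$. Inserting these factors into the supermartingale of Step 2 gives
$$\mathbb E\sum_ve^{R_N(v)}\{2(1-\alpha)\}^{N-\mathcal E(v)}(2\alpha)^{\mathcal E(v)}\le1.$$
Keep only $v^\ast$ and apply Jensen's inequality:
$$G\ge N\log\{2(1-\alpha)\}-\log(1/\alpha)\,\mathbb E\,\mathcal E(v^\ast).$$
With (7), this yields $G/N\ge\log\{2(1-\alpha)\}-o(1)$. The bound holds for every $Q$ and arbitrarily large $N$. Dividing by $\ell$,
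$$\liminf_{M\to\infty}\Delta_M\log M\ge\frac{h\log\{2(1-\alpha)\}}{1+3\eta}.$$
Let $\alpha,\eta\to0$. ∎

### C. Proof of Theorem 2

Let $p^\star$ be the true density of $O=O_{1:T}$.

*Step 1: The fitted score nearly reaches $\log p^\star$.* Let $\bar g_s(\cdot\mid x)$ be the law of $Y_1$ given $Z_1=s$ and given that $X_1$ lies in the cell of $x$.

Cell averages of a bounded continuous function converge to it in $L^1(\phi_s^\star)$, by dominated convergence. Such functions are dense and averaging is a contraction, so $\bar g_s\to g_s^\star$ in $L^1(\phi_s^\star)$. Entropy is uniformly continuous on a finite simplex. Hence
$$a_T:=H(Y_1\mid Z_1,\text{cell of }X_1)-H(Y_1\mid Z_1,X_1)\to0.$$

Let $P_u$ be the stationary Markov approximation of order $u$ to $Z$. By ergodicity, it is an irreducible chain on the $u$-words of positive probability. The entropies $h_u=H(Z_{u+1}\mid Z_{1:u})$ decrease to the entropy rate $h_\infty$ of $Z$.

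Let $\bar p$ be the density of $O$ under the hidden law $P_u$ and emissions $\phi_s^\star\bar g_s$. The chain rule and data processing give
$$\operatorname{KL}(p^\star\|\bar p)\le u\log S+T(h_u-h_\infty)+Ta_T.$$
Also $\mathbb E\{\log(p^\star/\bar p)\}_+\le\operatorname{KL}(p^\star\|\bar p)+1$.

Apply Theorem 1 to $P_u$, with weights that depend on the last symbol of each $u$-word. For every $\epsilon>0$ it supplies a fixed cloned chain whose best score is at least $\log\bar p(O)-\epsilon T$ for all large $T$. This chain is eventually feasible in (1), and the penalty is $o(T)$ uniformly. Letting $T\to\infty$, then $\epsilon\to0$ and $u\to\infty$, we obtain
$$\mathcal L(\hat\theta,\hat v)\ge\log p^\star(O)-o_P(T). \tag{8}$$

*Step 2: A path with such a score is typical for its own model.* Round the Gaussian parameters to a $1/T$-net of $\Theta$. Round all initial, transition and label probabilities up to multiples of $1/T$, and renormalize. This lowers a score by at most
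$$M+2^K+O\Big(1+T^{-1}\sum_t\|X_t\|^2\Big)=o_P(T),$$
and changes each emission density by $o(1)$ in $L^1$.

Let $a=(\theta',\Gamma')$ index a rounded parameter together with a possible matrix of empirical pair frequencies on $[S]$. By Assumption 2 there are $e^{o(T)}$ indices. Let $\hat a$ be the index obtained from $\hat\theta$ and $\hat z$.

Fix $r$. For each $a$, choose a function $\tau_a$ of $r$ consecutive states and observations, with $|\tau_a|\le1$. Define
$$d_a(v,O)=\frac1T\sum_t\Big\{\tau_a\big(c(v)_{t:t+r-1},O_{t:t+r-1}\big)-\mathbb E_{\theta',v}\,\tau_a\big(c(v)_{t:t+r-1},O_{t:t+r-1}\big)\Big\},$$
where under $\mathbb P_{\theta',v}$ the $O_t$ are independent with densities $\psi'_{c(v_t)}$. Bounded differences give
$$\mathbb P_{\theta',v}(|d_a|>x)\le2e^{-Tx^2/(2r^2)}.$$

On the event $\mathcal L(\theta',v)\ge\log p^\star-\epsilon T$, the true density is at most $e^{\epsilon T}q'(v)$ times the density of $\mathbb P_{\theta',v}$. Since $\sum_vq'(v)=1$,
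$$\mathbb P\big\{\exists a,v:\ \mathcal L(\theta',v)\ge\log p^\star-\epsilon T,\ |d_a(v,O)|>x\big\}\le2e^{o(T)+\epsilon T-Tx^2/(2r^2)}.$$
Taking $\epsilon=x^2/(4r^2)$ and using (8) gives
$$d_{\hat a}(\hat v,O)\to0\quad\text{in probability}. \tag{9}$$

*Step 3: Convergence of the pair density.* Take $r=2$, and let $\tau_a$ be the sign of
$$\sum_{s,s'}\Gamma'_{ss'}\,\psi'_s\otimes\psi'_{s'}-\sum_{s,s'}\Gamma_{ss'}\,\psi^\star_s\otimes\psi^\star_{s'}.$$
By (9), the empirical average of $\tau_{\hat a}$ is within $o_P(1)$ of its integral against the first density.

It is also within $o_P(1)$ of its integral against the second. To see this, apply bounded differences conditionally on $Z$, take a union bound over $a$, and use the ergodic theorem for the pair frequencies of $Z$.

The two integrals differ by the $L^1$ distance between the densities. Writing $\hat\Gamma$ for the pair frequencies of $\hat z$, we conclude that, in probability,
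$$\Big\|\sum_{s,s'}\hat\Gamma_{ss'}\hat\psi_s\otimes\hat\psi_{s'}-\sum_{s,s'}\Gamma_{ss'}\psi_s^\star\otimes\psi_{s'}^\star\Big\|_1\to0. \tag{10}$$

*Step 4: Identification.* Marginalize (10) to the first predictor, and pass to almost surely convergent subsequences. By compactness, every limit point of the fitted parameters defines an $S$-component Gaussian mixture equal to the true one. Linear independence forces its components to be the true ones, up to order. This proves the first claim of (i). From now on use the best relabeling; (9) holds simultaneously for all $S!$ relabelings of a test function.

Choose bounded functions $\chi_j$ with $\int\chi_j\phi_s^\star=\mathbb I(j=s)$. Suitable linear combinations of the $\phi_s^\star$ will do. Then $\int\chi_j\hat\phi_s\to\mathbb I(j=s)$.

The empirical average of $\prod_{i=1}^r\chi_{s_i}(X_{t+i-1})$ tends to $\mathbb P(Z_{1:r}=s_{1:r})$. By (9), it differs by $o_P(1)$ from the frequency of $s_{1:r}$ in $\hat z$. This completes (i), and in particular $\hat\Gamma\to\Gamma$.

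Integrating the second observation in (10) against $\chi_j$ now gives
$$\Big\|\sum_s\Gamma_{sj}(\hat\psi_s-\psi_s^\star)\Big\|_1\to0\qquad\text{for every }j.$$
If $\Gamma$ is invertible, it follows that $\|\hat\psi_s-\psi_s^\star\|_1\to0$ for every $s$.

Put $A_{s,k}(x)=\sum_y\delta_k(y)\psi_s^\star(x,y)$, and define $\hat A_{s,k}$ likewise. Their signs are $f_{s,k}^\star$ and $\hat f_{s,k}$. Where the signs differ, $|A_{s,k}|\le|A_{s,k}-\hat A_{s,k}|$. Therefore
$$0\le\operatorname{Err}(\hat f)-\operatorname{Err}(f^\star)\le\sum_{s,k}\|\delta_k\|_\infty\|\hat\psi_s-\psi_s^\star\|_1\to0,$$
which proves (ii).

For (iii), apply (9) with $\tau_a=\tau$, rescaled if necessary. The centering term converges to $\mathbb E\,\tau(Z_{1:r},O_{1:r})$ by (i) and (ii). ∎

### D. Proof of Theorem 3

We show that every cloned chain with the true emissions scores worse than a single $N(0,1)$ state.

Fix a small constant $\kappa>0$, and put
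$$D=\kappa/\gamma,\qquad n=\lceil D^2/\gamma^2\rceil,\qquad\epsilon=1/(2n).$$
For small $\gamma$ we have $\epsilon\ge\gamma^4/(4\kappa^2)$. Let $M\le e^{D/4}$, so that $c_0=\kappa/4$. For a cloned chain with $c:[M]\to\{\pm1\}$, define
$$R_t(v)=\log q(v_{1:t})+\sum_{i\le t}\{\gamma c(v_i)X_i-\gamma^2/2\}+\epsilon t.$$

*Step 1: Pure noise.* Let $\mathbb P_0$ make the $X_t$ independent $N(0,1)$. Call $(u,t]$ a *climb* if $R_i-R_u\in[0,D]$ for $u\le i<t$ and $R_t-R_u>D$.

Cut a path whenever its increment since the previous cut leaves $[0,D]$. Every complete piece is a climb or has a negative increment. So $R_T$ is at most $D$ plus the increments over a family of disjoint climbs.

Let $\xi_{u,t}$ be the sum of $e^{(R_t-R_u)/2}$ over all starting states and continuations for which $(u,t]$ is a climb. It depends only on $X_{u+1:t}$. On a climb,
$$e^{(R_t-R_u)/2}\le e^{-D/2}e^{R_t-R_u}.$$
For each continuation, change measure so that $X_i\sim N(\gamma c(v_i),1)$. Then $R$ is a deterministic sequence plus a Gaussian random walk of step variance $\gamma^2$. After each further $n$ steps, it lies in a given interval of length $D$ with conditional probability at most $D/\sqrt{2\pi n\gamma^2}<0.4$. Hence, for small $\gamma$,
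$$\sum_{t>u}\mathbb E_0\xi_{u,t}\le Me^{-D/2}\sum_{j\ge0}ne^{(j+1)/2}(0.4)^j\le5ne^{-D/4}\le\epsilon/8.$$

The variables $\xi$ on disjoint intervals are independent, and disjoint intervals have distinct left endpoints. Summing over all families of disjoint intervals gives
$$\mathbb E_0\exp\{\tfrac12\max_vR_T(v)\}\le e^{D/2}(1+\epsilon/8)^T.$$
Thus $\mathbb P_0\{\max_vR_T>\epsilon T/2\}\le e^{D/2-\epsilon T/8}$.

Round the chain as in Part C. This loses at most $M$ and leaves polynomially many chains in $T$. The event
$$A_T=\{\sup_Q\max_vR_T>\epsilon T/2+M\}$$
therefore satisfies $\mathbb P_0(A_T)\le e^{-\epsilon T/9}$ for large $T$.

*Step 2: The true law.* If $Z'$ is an independent copy of $Z$, then
$$\mathbb E_0(d\mathbb P/d\mathbb P_0)^2=\mathbb E\exp\Big(\gamma^2\sum_tZ_tZ'_t\Big).$$
The variable $Z_tZ_t'$ has mean zero, and its conditional mean given the past is $Z_{t-1}Z'_{t-1}/4$. So $\sum_tZ_tZ'_t$ is a sum of $T$ uniformly bounded martingale differences. By Hoeffding's lemma, the expectation above is at most $e^{C\gamma^4T}$ for an absolute constant $C$. The Cauchy–Schwarz inequality gives
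$$\mathbb P(A_T)^2\le\exp(C\gamma^4T-\epsilon T/9)\to0,$$
provided $36C\kappa^2<1$.

*Step 3: Comparison of scores.* Let $\varphi$ be the standard normal density. Off $A_T$, every chain and path with the true Gaussian parameters has score at most
$$\sum_t\log\varphi(X_t)-\epsilon T/2+M,$$
because the label term is nonpositive.

Moving the Gaussian parameters by at most $\rho$ changes any score by $O(\rho)\sum_t(1+X_t^2)$. For a sufficiently small fixed $\rho$, this is below $\epsilon T/4$ with probability tending to one.

A single $N(0,1)$ state that predicts the constant label has score $\sum_t\log\varphi(X_t)$, and the penalty vanishes because $p=1$. With probability tending to one, the optimizer therefore lies outside the $\rho$-neighborhood of the truth. ∎

## References

[1] Y. Che, Y. Zhu, and X. Shen, "Multilabel classification with multivariate time series predictors," manuscript, 2019.

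[2] B.-H. Juang and L. R. Rabiner, "The segmental K-means algorithm for estimating parameters of hidden Markov models," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 38, 1990.

[3] P. Bryant and J. A. Williamson, "Asymptotic behaviour of classification maximum likelihood estimates," *Biometrika*, vol. 65, 1978.

[4] J. Lember and A. Koloydenko, "The adjusted Viterbi training for hidden Markov models," *Bernoulli*, vol. 14, 2008.

[5] A. E. Allahverdyan and A. Galstyan, "Comparative analysis of Viterbi training and maximum likelihood estimation for HMMs," arXiv:1312.4551.

[6] N. Merhav and Y. Ephraim, "Maximum likelihood hidden Markov modeling using a dominant sequence of states," *IEEE Trans. Signal Process.*, vol. 39, 1991.

[7] I. Kaddouri and M. Ndaoud, "Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models," arXiv:2610.09123, 2026.

[8] A. Dedieu et al., "Learning higher-order sequential structure with cloned HMMs," arXiv:1905.00507, 2019.

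[9] P. A. Chou, T. Lookabaugh, and R. M. Gray, "Entropy-constrained vector quantization," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[10] K. Rose, "A mapping approach to rate-distortion computation and analysis," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[11] A. J. Viterbi and J. K. Omura, "Trellis encoding of memoryless discrete-time sources with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[12] D. L. Donoho, "The Kolmogorov sampler," Stanford University, Tech. Rep., 2002.

[13] T. Weissman and E. Ordentlich, "The empirical distribution of rate-constrained source codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] S. Ermon, C. Gomes, A. Sabharwal, and B. Selman, "Taming the curse of dimensionality: Discrete integration by hashing and optimization," in *Proc. ICML*, 2013.

[15] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

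[16] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[17] J. Bérard and J.-B. Gouéré, "Brunet–Derrida behavior of branching-selection particle systems on the line," *Commun. Math. Phys.*, vol. 298, 2010.

[18] S. J. Yakowitz and J. D. Spragins, "On the identifiability of finite mixtures," *Ann. Math. Statist.*, vol. 39, 1968.

[19] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.
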